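# A Sharp Stability Theorem for Elfving's Problem in Trigonometric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elfving's theorem describes the designs that are exactly \(c\)-optimal. We determine how far a nearly optimal design can be from them. In trigonometric regression of degree \(d\ge2\) on an arc, every design of \(c\)-efficiency at least \(1-\varepsilon\ge\frac12\) lies within Wasserstein distance \(C(\sqrt\varepsilon+\varepsilon^{1/(2d)}/d)\) of a \(c\)-optimal design. The constant depends only on the arc. No nonsingularity, constraint qualification or separation of support points is assumed. On the full circle the bound is sharp, up to an absolute factor, for all such \(d\) and \(\varepsilon\). The bound \(C(\sqrt\varepsilon+1/d)\) holds for \(A\)-, \(D\)- and \(E\)-optimality for any subsystem of parameters. Consequences include convergence of the discretized semidefinite program, uniformly in \(c\), and stability of total variation minimization whenever it is exact.

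**Keywords:** Elfving theorem, optimal designs, singular designs, semidefinite programming, error bounds, Cauchy transform.

## 1 Introduction

The theorem of Elfving (1952) identifies the best designs for estimating one linear combination of regression parameters. Designs produced by a solver, or restricted to a grid, are only nearly optimal. This paper asks whether they must resemble optimal ones.

Consider uncorrelated observations of equal variance with mean \(\theta^\top x(t)\), where
\[
x(t)=(1,\sin t,\cos t,\dots,\sin dt,\cos dt)^\top\in\mathbb R^k,\qquad k=2d+1,
\]
and \(t\in I=[-\tau,\tau]\), \(0<\tau\le\pi\). When \(\tau=\pi\) we identify the endpoints. A design is a probability measure \(\xi\) on \(I\), with moment matrix \(M(\xi)=\int xx^\top d\xi\). For \(c\ne0\), its variance is \(c^\top M(\xi)^-c\), or \(\infty\) if \(c^\top\theta\) is not estimable. We use Elfving's theorem in the following form (see Pukelsheim 2006, Chapter 2). Norms of measures are total variation norms.

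**Theorem 1.1 (Elfving).** *The least variance is \(\rho(c)^2\), where*
\[
\rho(c)=\min\Big\{\|\mu\|:\int x\,d\mu=c\Big\}=\max\{h^\top c:\ |h^\top x|\le1\text{ on }I\}.
\]
*The optimal designs are the measures \(|\mu|/\rho(c)\), where the signed measure \(\mu\) attains the minimum.*

The efficiency of \(\xi\) is \(\rho(c)^2/c^\top M(\xi)^-c\).

For a finite design space \(\{t_1,\dots,t_n\}\), Qi (2009) proved that the optimal designs are the normalized solutions of the semidefinite program (SDP)
\[
\min\ \sum_i y_i\quad\text{s.t.}\quad\sum_i y_i\,x(t_i)x(t_i)^\top\succeq cc^\top,\qquad y\ge0. \tag{1}
\]
He studied uniqueness through a strict constraint qualification and suggested discretization for compact design spaces. On fine grids in the trigonometric model he observed sparse, sometimes singular, solutions, and left their explanation open. For this model see also Dette and Melas (2003) and Harman and Jurík (2008).

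To know what such computations reveal, one needs a quantitative uniqueness theorem that covers degenerate cases. Let \(W(\xi-\xi^*)\) denote the Wasserstein distance of order one. Theorem 3.5 shows that, for \(d\ge2\), \(\varepsilon\le\frac12\) and every \(c\ne0\), a design \(\xi\) of efficiency at least \(1-\varepsilon\) satisfies
\[
W(\xi-\xi^*)\le C\Big(\sqrt\varepsilon+\frac{\varepsilon^{1/(2d)}}d\Big) \tag{2}
\]
for some optimal \(\xi^*\), where \(C\) depends only on \(\tau\). Theorem 5.3 shows that (2) has the exact order when \(\tau=\pi\). Thus efficiency alone determines where the observations are placed, and the guarantee does not deteriorate as parameters are added.

Three lines of earlier work are related.

- General SDPs satisfy Hölder error bounds whose exponent and constant depend on the instance (Sturm 2000).
- The minimization in Theorem 1.1 is the basic problem of super-resolution. On the circle, Condat (2020) settled when its solution is unique. The stability estimates known to us assume separated atoms (Candès and Fernandez-Granda 2013; Fernandez-Granda 2016) or a nondegenerate dual solution (Duval and Peyré 2015; Denoyelle, Duval and Peyré 2017; Flinth, de Gournay and Weiss 2021).
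- Measures with nearly equal moments are close in Wasserstein distance (Kong and Valiant 2017; Wu and Yang 2020; Catala et al. 2022). This controls \(\mu\), whose low-order moments are prescribed. The design is the normalized modulus \(|\mu|\), whose moments are not.

The new ingredient is a pointwise inequality for Cauchy transforms (Proposition 3.1). It transfers control from the signed measures to the designs, with no constant depending on the degree. Convexity alone cannot do this: the transfer fails on coarse grids and in two variables (Example 5.4).

Section 2 collects the tools and Section 3 proves (2). Section 4 treats several parameters and total variation minimization. Section 5 gives the examples that establish sharpness, and Section 6 concludes.

## 2 Preliminaries

The letter \(C\) denotes constants that depend at most on \(\tau\). For a measure \(\sigma\) on \(I\) or on the unit circle \(\mathbb T\), put
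\[
W(\sigma)=\sup\Big\{\Big|\int\varphi\,d\sigma\Big|:\ \varphi\text{ real and 1-Lipschitz},\ |\varphi|\le\pi\Big\}.
\]
For a difference of probability measures this is their Wasserstein distance.

It is convenient to allow several linear combinations at once. For a nonzero \(k\times s\) matrix \(K\), the Gauss–Markov theorem gives
\[
V_K(\xi):=\operatorname{tr}K^\top M(\xi)^-K=\min\Big\{\int|v|^2d\xi:\ v:I\to\mathbb R^s,\ \int xv^\top d\xi=K\Big\}. \tag{3}
\]
Studden (1971) extended Elfving's theorem to this criterion. In dual form, \(\min V_K=\rho(K)^2\), where
\[
\rho(K)=\max\{\operatorname{tr}H^\top K:\ |H^\top x|\le1\text{ on }I\}.
\]
The number \(\rho(K)\) is also the least norm of an \(\mathbb R^s\)-valued measure \(\mu\) with \(\int x\,d\mu^\top=K\). By (3), any measure with these moments gives a design \(|\mu|/\|\mu\|\) with \(V_K\le\|\mu\|^2\).

We scale \(K\) so that \(\rho(K)=1\), fix a maximizer \(H\), and put \(p=H^\top x\).

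**Lemma 2.1.** *If \(v\) attains the minimum in (3), then*
\[
\int\big(|v-p|^2+1-|p|^2\big)\,d\xi=V_K(\xi)-1.
\]

**Proof.** Expand the square and use \(\int p\cdot v\,d\xi=\operatorname{tr}H^\top K=1\). □

Arcs and the circle can be handled together by using rational functions. For \(a_1,\dots,a_n\) in the open unit disc, put
\[
D(z)=\prod_j(1-\bar a_jz),\qquad D^*(z)=\prod_j(z-a_j),\qquad \Theta=D^*/D,
\]
\[
\mathcal R=\{Q/(DD^*):\ Q\in\mathbb C[z],\ \deg Q\le2n\}.
\]
On \(\mathbb T\), the space \(\mathcal R\) consists of the functions \(T/|D|^2\), with \(T\) a trigonometric polynomial of degree at most \(n\). It is closed under conjugation on \(\mathbb T\), and it contains \(1\), \(\Theta\) and \(1/\Theta\).

**Lemma 2.2.** *Let \(\tau<\pi\), \(a=\tan(\tau/4)\) and \(D(z)=(1+a^2z^2)^d\), so that \(n=2d\). Under the Lipschitz map*
\[
e^{i\psi}\longmapsto t=2\arctan\big(\tan(\tau/2)\cos\psi\big)
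\]
*of \(\mathbb T\) onto \(I\), the trigonometric polynomials of degree at most \(d\) in \(t\) become exactly the elements of \(\mathcal R\) that are even in \(\psi\).*

**Proof.** These polynomials are the functions \(P(\tan\frac t2)/(1+\tan^2\frac t2)^d\) with \(\deg P\le2d\). Moreover, \(1+\tan^2(\tau/2)\cos^2\psi\) is a constant multiple of \(|1+a^2e^{2i\psi}|^2\). □

We *lift* a measure on \(I\) to the even measure on \(\mathbb T\) that projects to it. If the original annihilates \(x\), the lift annihilates all of \(\mathcal R\), since even measures annihilate odd functions. When \(\tau=\pi\), the lift is simply \(t\mapsto e^{it}\), with \(n=d\) and \(a=a_j=0\).

For a scalar or vector measure \(\sigma\) on \(\mathbb T\) and \(|z|<1\), let
\[
\mathcal C[\sigma](z)=\int\frac z{\zeta-z}\,d\sigma(\zeta)=\sum_{l\ge1}\hat\sigma(l)z^l,\qquad \hat\sigma(l)=\int\zeta^{-l}d\sigma .
\]
The Poisson integral of \(\sigma\) is \(P[\sigma]=\hat\sigma(0)+\mathcal C[\sigma]+\overline{\mathcal C[\bar\sigma]}\). The first assertion below is a form of the product theorem of Bedrosian (1963).

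**Lemma 2.3.** *Let the \(\mathbb R^s\)-valued measure \(\nu\) annihilate \(\mathcal R\), and put \(N=\mathcal C[\nu]\). Then \(\mathcal C[f\nu]=fN\) for all \(f\in\mathcal R\), and*
\[
|N|\le\frac{|\Theta|}{1-|\Theta|^2}\,P[|\nu|]. \tag{4}
\]

**Proof.** If \(z\) is not one of the \(a_j\), the function \(\zeta\mapsto(f(\zeta)-f(z))/(\zeta-z)\) belongs to \(\mathcal R\). Integrating it against \(\nu\) gives the identity. It follows that \(P[\bar\Theta\nu]=N/\Theta+\overline{\Theta N}\). Hence \(P[|\nu|]\ge|N|(|\Theta|^{-1}-|\Theta|)\). □

## 3 Stability of \(c\)-Optimal Designs

Let \(0\le g\le1\). We call probability measures \(\xi_1,\xi_2\) on \(\mathbb T\) a *\(g\)-pair* if there are \(p\in\mathcal R^s\) and functions \(v_1,v_2:\mathbb T\to\mathbb R^s\) such that

- \(p\) is real and \(|p|\le1\) on \(\mathbb T\);
- \(\nu=v_1\xi_1-v_2\xi_2\) annihilates \(\mathcal R\);
- \(\int(|v_i-p|^2+1-|p|^2)\,d\xi_i\le g\) for \(i=1,2\).

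By Lemmas 2.1 and 2.2, two designs of \(V_K\)-efficiency at least \(1-\varepsilon\ge\frac12\) lift to a \(g\)-pair with \(g=2\varepsilon\).

For a \(g\)-pair, write
\[
\lambda=\xi_1-\xi_2,\qquad \Lambda=\mathcal C[\lambda],\qquad N=\mathcal C[\nu].
\]
The Fejér–Riesz theorem gives \((1-|p|^2)|D|^4=|Q|^2\) on \(\mathbb T\), where \(\deg Q\le2n\) and \(Q\) is either zero or free of zeros in the open disc. Thus \(h=Q/(DD^*)\in\mathcal R\) satisfies \(|h|^2=1-|p|^2\) on \(\mathbb T\).

**Proposition 3.1.** *For every \(g\)-pair there is a positive measure \(\kappa\) with \(\|\kappa\|\le10\sqrt g\) such that, in the open disc,*
\[
|\Lambda(z)|\le|N(z)|+\int\frac{d\kappa(\zeta)}{|\zeta-z|},\qquad |h(z)N(z)|\le\int\frac{d\kappa(\zeta)}{|\zeta-z|}. \tag{5}
\]

**Proof.** Let \(e=\lambda-p\cdot\nu\), and let \(p\wedge\nu\) have the components \(p_i\nu_j-p_j\nu_i\), \(i<j\). We have \(\|v_i\|_{L^2(\xi_i)}\le2\), and pointwise
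\[
|1-p\cdot v_i|\le1-|p|^2+|v_i-p|,\qquad |p\wedge v_i|\le|v_i-p|.
\]
The Cauchy–Schwarz inequality therefore gives
\[
\|e\|\le4\sqrt g,\qquad\|h\nu\|\le4\sqrt g,\qquad\|p\wedge\nu\|\le2\sqrt g .
\]
Put \(\kappa=|e|+|h\nu|+|p\wedge\nu|\). The second inequality in (5) follows from \(hN=\mathcal C[h\nu]\).

Let \(h^\#\in\mathcal R\) be the function equal to \(\bar h\) on \(\mathbb T\). Extend the dot product bilinearly to \(\mathbb C^s\). Then \(p\cdot p=1-hh^\#\) as rational functions. Lagrange's identity and Lemma 2.3 give
\[
\begin{aligned}
(p\cdot N)^2&=(p\cdot p)(N\cdot N)-(p\wedge N)\cdot(p\wedge N)\\
&=N\cdot N-\mathcal C[h\nu]\cdot\mathcal C[\bar h\nu]-\mathcal C[p\wedge\nu]\cdot\mathcal C[p\wedge\nu].
\end{aligned}
\]
Consequently
\[
|p\cdot N|\le|N|+\int\frac{d(|h\nu|+|p\wedge\nu|)}{|\zeta-z|}.
\]
Finally, \(\Lambda=p\cdot N+\mathcal C[e]\), again by Lemma 2.3. □

Inside the disc, \(p\) can be exponentially large in the degree. The proposition shows that multiplying \(N\) by \(p\) nevertheless costs only an additive error of order \(\sqrt g\).

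**Proposition 3.2.** *Let \(b=\frac12\sum_j(1-|a_j|)\). Every \(g\)-pair satisfies \(W(\lambda)\le C(\sqrt g+1/b)\), with an absolute constant \(C\).*

**Proof.** We may assume \(b\ge2\). Put \(r=1-1/b=e^{-y}\). Each factor of \(\Theta\) has modulus at most
\[
\frac{|z|+|a_j|}{1+|z||a_j|}\le1-\tfrac12(1-|z|)(1-|a_j|).
\]
Hence \(|\Theta(z)|\le e^{-b(1-|z|)}\).

Let \(m(R)\) be the mean of \(|\Lambda|\) over \(|z|=R\). Since \(\|\nu\|\le4\), (4) and (5) give
\[
m(R)\le Ce^{-b(1-R)}+C\sqrt g\,\log\frac e{1-R},\qquad R\le r .
\]
The function \(\Lambda(z)/z\) is analytic, so \(m(R)/R\) is nondecreasing. Therefore
\[
\int_0^r\frac{m(R)}R\,dR\le8\int_{1/4}^r m(R)\,dR\le C(\sqrt g+1/b). \tag{6}
\]

Let \(\lambda_r\) be the measure with density \(P[\lambda](re^{i\psi})=2\operatorname{Re}\Lambda(re^{i\psi})\) with respect to \(d\psi/2\pi\). This density has the periodic primitive \(2\operatorname{Im}\int_0^r\Lambda(Re^{i\psi})\,dR/R\). Integration by parts bounds \(W(\lambda_r)\) by twice the left side of (6). The same bound holds for \(\lambda_{r^2}\).

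The measure \(2\lambda_r-\lambda_{r^2}\) is the convolution of \(\lambda\) with the periodization of the probability density
\[
\frac{6y^3}{\pi(\psi^2+y^2)(\psi^2+4y^2)},\qquad\psi\in\mathbb R .
\]
Its first absolute moment is \(O(y)=O(1/b)\). Hence \(W(\lambda-2\lambda_r+\lambda_{r^2})\le C/b\), and the result follows. □

This already gives (2) unless \(\varepsilon\) is exponentially small in \(d\). In the remaining range we can afford factors \(C^d\), because a \(d\)th root will be taken.

**Lemma 3.3.** *Let two designs on \(I\) lift to a \(g\)-pair with \(s=1\), and suppose that \(p\) has a zero on \(\mathbb T\). If \(f\) is a trigonometric polynomial in \(t\) of degree at most \(2d\) with \(|f|\le1\) on \(I\), then \(|\int f\,d\lambda|\le C^d\sqrt g\).*

**Proof.** Put \(R_0=(1+2a)/3\) and \(R=(2+a)/3\), so that \(a<R_0<R<1\).

Since \(\max_{\mathbb T}|h|=1\), we have \(\max_{\mathbb T}|Q|\ge(1-a)^{2n}\). Every zero \(\omega\) of \(Q\) has \(|\omega|\ge1\). Thus \(|z-\omega|\ge\frac12(1-R)|\zeta-\omega|\) whenever \(|z|=R\) and \(|\zeta|=1\). It follows that \(|h|\ge C^{-d}\) on \(|z|=R\). By (5), \(|\Lambda|\le C^d\sqrt g\) there, and so
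\[
|\hat\lambda(l)|\le C^d\sqrt g\,R^{-|l|}.
\]

After lifting, \(\Theta^2f\) is analytic in the disc and bounded by one. On \(|z|=R_0\) we have \(|\Theta|\ge((R_0-a)/2)^n\), hence \(|f|\le C^d\). The same holds with \(\bar f\) in place of \(f\). Moving the contour of integration to \(|z|=R_0\) gives \(|\hat f(l)|\le C^dR_0^{|l|}\). Now sum \(\hat f(l)\hat\lambda(-l)\) over \(l\). □

The next lemma turns moment bounds into a distance bound. Newton interpolation is used for a similar purpose by Wu and Yang (2020).

**Lemma 3.4.** *Let \(m\ge2\) and \(0<w\le1/(8e)\). Let \(\sigma\) be a complex measure on \(\mathbb T\) with \(\|\sigma\|\le4\), and let \(A\) be a polynomial of degree at most \(m\) with \(\max_{\mathbb T}|A|\ge1\). Suppose that*
\[
\int|A|\,d|\sigma|\le w^m,\qquad|\hat\sigma(l)|\le w^m\quad(|l|\le m/2).
\]
*Then \(W(\sigma)\le Cw/m\), with an absolute constant \(C\).*

**Proof.** Reflect into the disc the zeros of \(A\) that lie outside it, and add zeros at the origin if necessary. This gives points \(z_0,\dots,z_{m-1}\) in the closed disc with
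\[
\prod_i|u-z_i|\le2^m|A(u)|,\qquad u\in\mathbb T. \tag{7}
\]

Put \(L=\lfloor m/(8ew)\rfloor\ge m\), and let \(\varphi\) be a test function for \(W\). Convolution with Jackson's kernel gives a real trigonometric polynomial \(T\) of degree at most \(L\) with \(\|\varphi-T\|_\infty\le C/L\) and \(\|T'\|_\infty\le1\). Write \(T=\hat T(0)+\Phi+\bar\Phi\), where \(\Phi\) is a polynomial in \(u\) with \(\Phi(0)=0\).

The inequalities of Bernstein and Szegő (Zygmund 1959, Chapter X) bound the second derivatives of \(T\) and of its conjugate polynomial by \(L\). Hence \(\Phi,\Phi',\Phi''\) are \(O(L)\) on the closed disc. The polynomial \(\Psi=u^{\lfloor m/2\rfloor}\Phi\) has degree at most \(2L\). Bernstein's inequality then gives
\[
\|\Psi^{(j)}\|_\infty\le Cm^2L\,(2L)^{\max(j-2,0)}.
\]

Newton's formula reads
\[
\Psi(u)=\sum_{j=0}^{m-1}\Psi[z_0,\dots,z_j]\prod_{i<j}(u-z_i)+\Psi[z_0,\dots,z_{m-1},u]\prod_{i<m}(u-z_i).
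\]
By the Hermite–Genocchi formula, a divided difference of order \(j\) is at most \(\|\Psi^{(j)}\|_\infty/j!\) in modulus. Multiply by \(u^{-\lfloor m/2\rfloor}\) and integrate against \(\sigma\). Apply the moment bounds to the sum and (7) to the remainder. Since \((4L)^j/j!\) increases for \(j\le m\),
\[
\Big|\int\Phi\,d\sigma\Big|\le w^m\sum_{j=0}^m\frac{2^j\|\Psi^{(j)}\|_\infty}{j!}\le\frac{Cm^3}L\Big(\frac{4eLw}m\Big)^m\le\frac{Cm^32^{-m}}L\le\frac CL .
\]
The same argument for \(\bar\sigma\) handles \(\bar\Phi\). The constant term contributes at most \(\pi w^m\). Both \(w^m\) and \(1/L\) are \(O(w/m)\). □

Let \(\mathcal K=\{\int x\,d\eta:\eta\ge0\}\) be the moment cone. For \(c\in\pm\mathcal K\), the constant polynomial \(\pm1\) is dual optimal and \(\rho(c)=|c_1|\). We can now prove the main result.

**Theorem 3.5.** *For each \(\tau\in(0,\pi]\) there is a constant \(C\) with the following property. Let \(d\ge2\), \(c\ne0\) and \(0\le\varepsilon\le\frac12\), and let \(\xi\) have \(c\)-efficiency at least \(1-\varepsilon\).*

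*(i) There is a \(c\)-optimal design \(\xi^*\) with*
\[
W(\xi-\xi^*)\le C\big(\sqrt\varepsilon+\varepsilon^{1/(2d)}/d\big).
\]

*(ii) If \(c\notin\pm\mathcal K\), the optimal design is unique and has at most \(k\) support points. Every entry of \(M(\xi)-M(\xi^*)\) is then at most \(C^d\sqrt\varepsilon\) in modulus.*

**Proof.** Scale \(c\) so that \(\rho(c)=1\), and put \(g=2\varepsilon\). Proposition 3.2 gives \(W(\xi-\xi^*)\le C(\sqrt g+1/d)\) for every optimal \(\xi^*\). For (i) we may therefore assume that \(g^{1/(2d)}\) is below a small constant depending on \(\tau\). The case \(g=0\) follows by letting \(g\) decrease to zero.

We now view measures on \(I\) as measures in the variable \(u=e^{it}\in\mathbb T\). A 1-Lipschitz function on \(I\) extends to a \(C\)-Lipschitz function on \(\mathbb T\), so it suffices to bound \(W\) on \(\mathbb T\).

*Case 1: \(c\notin\pm\mathcal K\).* Let \(\xi^*\) be any optimal design. By Lemma 2.1, \(|p|=1\) on its support and \(c=\int px\,d\xi^*\). So \(p\) takes both values \(\pm1\), and hence vanishes somewhere on \(I\). Lemma 3.3 gives the assertion about \(M\). The nonzero polynomial \(1-p^2\) has at most \(4d\) zeros, and those interior to \(I\) are multiple. Thus \(\xi^*\) has at most \(2d+1\) support points.

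Split \(\lambda=\xi-\xi^*\) into the two measures \(\frac12(1\pm p)\lambda\). By symmetry it suffices to treat \(\sigma=\frac12(1+p)\lambda\). Put \(q=1-p\). Then \(\max_Iq=2\) and \(\|\sigma\|\le2\), and Lemma 2.1 gives \(\int q\,d|\sigma|\le g\). Together with Lemma 3.3, this yields
\[
\int\sqrt q\,d|\sigma|\le\sqrt{2g},\qquad|\hat\sigma(l)|\le C^d\sqrt g\quad(|l|\le d). \tag{8}
\]

If \(\tau=\pi\), write \(q=|A|^2\) with \(\deg A\le d\). Lemma 3.4, with \(m=d\) and \(w=Cg^{1/(2d)}\), gives \(W(\sigma)\le Cg^{1/(2d)}/d\).

If \(\tau<\pi\), put \(\omega=e^{i\tau}\). Lukács's theorem (Szegő 1975, Theorem 1.21.1), applied in the variable \(\tan(t/2)\), gives
\[
q=|U(u)|^2+|u-\omega|\,|u-\bar\omega|\,|V(u)|^2\quad\text{on }I,
\]
with \(\deg U\le d\) and \(\deg V\le d-1\). Write
\[
\sigma=\frac{\sigma_1-\sigma_2}{\omega-\bar\omega},\qquad\sigma_1=(u-\bar\omega)\sigma,\qquad\sigma_2=(u-\omega)\sigma .
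\]
If \(\max_{\mathbb T}|U|\ge1\), take \(A=U\) for both measures.

Otherwise \(|V|\ge\frac12\) at a point where \(q=2\). Take \(A=2d(u-\omega)V\) for \(\sigma_1\), and \(A=2d(u-\bar\omega)V\) for \(\sigma_2\). Bernstein's inequality gives \(2d|V|\le\|A'\|_\infty\le d\|A\|_\infty\), so \(\|A\|_\infty\ge1\).

With either choice, (8) gives \(\int|A|\,d|\sigma_i|\le Cd\sqrt g\). It also gives \(|\hat\sigma_i(l)|\le C^d\sqrt g\) for \(|l|\le d/2\), because \(d\ge2\). Lemma 3.4 applies as before.

This proves (i) for every optimal \(\xi^*\). Taking \(\varepsilon=0\) proves uniqueness.

*Case 2: \(c\in\pm\mathcal K\).* We may assume \(c\in\mathcal K\) and \(p=1\). Every positive measure with moments \(c\) is an optimal design. Let \(v\) attain the minimum in (3), and let \(\mu=v\xi=\mu_+-\mu_-\). Lemma 2.1 and the inequality \(-v\le(v-1)^2/4\) give
\[
\|\mu-\xi\|\le\sqrt g,\qquad\|\mu_-\|\le g/4 . \tag{9}
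\]
Among the positive measures with moments \(c\), choose \(\xi^*\) closest to \(\mu_+\) in total variation. It exists by weak* compactness. Put \(\sigma=\xi^*-\mu_+\), so that \(\|\sigma\|\le3\).

The point \((c,\|\sigma\|)\) lies on the boundary of the convex set
\[
\Big\{\Big(\int x\,d\eta,\ y\Big):\ \eta\ge0,\ y\ge\|\eta-\mu_+\|\Big\}.
\]
A supporting hyperplane gives a real trigonometric polynomial \(f\) of degree at most \(d\) and a number \(\alpha\ge0\), not both zero, such that \(\xi^*\) maximizes \(\int f\,d\eta-\alpha\|\eta-\mu_+\|\) over \(\eta\ge0\). For a Borel set \(E\), compare \(\xi^*\) with the measure equal to \(\mu_+\) on \(E\) and to \(\xi^*\) elsewhere. This gives
\[
\int_Ef\,d\sigma\ge\alpha|\sigma|(E)\ge0 .
\]

If \(f=0\), then \(\sigma=0\). Otherwise normalize \(\max_{\mathbb T}|f|=1\). The measures \(\sigma\) and \(-\mu_-\) have the same moments up to degree \(d\). Hence
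\[
\int|f|\,d|\sigma|=\int f\,d\sigma\le g/4,\qquad|\hat\sigma(l)|\le g/4\quad(|l|\le d).
\]
Lemma 3.4, with \(A=u^df\), \(m=2d\) and \(w=g^{1/(2d)}\), gives \(W(\sigma)\le Cg^{1/(2d)}/d\). With (9), this proves (i). □

The theorem applies to any approximate solution of (1), however it was computed.

**Corollary 3.6.** *Let \(d\ge2\), and let \(t_1,\dots,t_n\) be equidistant in \(I\), endpoints included. Let \(y\) be feasible for (1), with objective value at most \(1+\delta\) times the optimum. Then the design with weights \(y_i/\sum_jy_j\) satisfies Theorem 3.5 with \(\varepsilon=\delta+Cd^4/n^2\), provided this number is at most \(\frac12\).*

**Proof.** Feasibility implies that the variance is at most \(\sum_iy_i\). The optimal value of (1) is \(\rho_n^2\), where \(\rho_n=\max\{h^\top c:|h^\top x(t_i)|\le1\text{ for all }i\}\) (Qi 2009).

The Markov–Videnskii inequality (Borwein and Erdélyi 1995, Section 5.1) gives \(\|f''\|_I\le Cd^4\|f\|_I\) for \(f=h^\top x\). Expanding at an interior maximum of \(|f|\) shows that \(\max_i|f(t_i)|\ge(1-Cd^4/n^2)\|f\|_I\). For a maximum at an endpoint this is trivial. Hence \(\rho(c)\ge(1-Cd^4/n^2)\rho_n\), which gives the stated efficiency. □

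For \(c\notin\pm\mathcal K\), all accurate solutions on fine grids therefore concentrate near the same set of at most \(k\) points, at a rate independent of \(c\). This accounts for the sparse appearance of Qi's solutions, including the singular ones.

## 4 Generalization to Several Parameters

Let \(K\) have full column rank \(s\), and let \(J(\xi)\) be the information matrix for \(K^\top\theta\). It equals \((K^\top M(\xi)^-K)^{-1}\) when \(K^\top\theta\) is estimable, and it is concave in \(\xi\) (Pukelsheim 2006, Chapter 3). The \(A\)-, \(D\)- and \(E\)-criteria are
\[
1/\operatorname{tr}J^{-1},\qquad(\det J)^{1/s},\qquad\lambda_{\min}(J).
\]
Efficiency is the ratio of the criterion to its maximum.

**Theorem 4.1.** *For any of these criteria, let \(\xi^*\) be optimal and let \(\xi\) have efficiency at least \(1-\varepsilon\ge\frac12\). Then*
\[
W(\xi-\xi^*)\le C(\sqrt\varepsilon+1/d),
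\]
*where \(C\) depends only on \(\tau\). The same holds for the criterion \(V_K\) with any nonzero \(K\).*

**Proof.** For \(V_K\), and hence for the \(A\)-criterion, this is Proposition 3.2.

For the \(E\)-criterion, apply the minimax theorem to \(\operatorname{tr}(SK^\top M(\eta)^{-1}K)\). Here \(S\succeq0\) has trace one, and \(\eta\) ranges over nonsingular designs, which does not change the infima. We obtain \(S\) such that
\[
\min V_{KS^{1/2}}=\min\lambda_{\max}(J^{-1}).
\]
Since \(V_{KS^{1/2}}\le\lambda_{\max}(J^{-1})\), both designs have \(V_{KS^{1/2}}\)-efficiency at least \(1-\varepsilon\).

For the \(D\)-criterion, reparametrize so that \(J(\xi^*)\) is the identity. Concavity and optimality give \(\operatorname{tr}J(\eta)\le s\) for all \(\eta\). Hence \(V_K\ge s\), and \(\xi^*\) is \(V_K\)-optimal. Let \(\ell_1,\dots,\ell_s\) be the eigenvalues of \(J(\xi)\). For \(\ell>0\),
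\[
\frac2{1+\ell}\le1+\frac{\ell-1}2-\log\ell .
\]
Indeed, the right side minus the left vanishes at \(\ell=1\) and has derivative \((\ell-1)(\ell^2+\ell+2)/(2\ell(1+\ell)^2)\). For \(\eta=(\xi+\xi^*)/2\), concavity now gives
\[
\frac{V_K(\eta)}s\le\frac1s\sum_i\frac2{1+\ell_i}\le1-\log(1-\varepsilon)\le\frac1{1-\varepsilon}.
\]
Apply the first case to \(\eta\), and use \(W(\xi-\xi^*)=2W(\eta-\xi^*)\). □

The same proof covers polynomial regression of degree \(d\) on \([-1,1]\), with an absolute constant: substitute \(t=\cos\psi\) and take \(\Theta=z^d\). For the full parameter vector, convergence of \(D\)-optimal designs to the equilibrium measure is known from potential theory (Bloom et al. 2010). Theorem 4.1 allows arbitrary subsystems, whose optimal designs need have no limit.

We next state the consequence for total variation minimization.

**Corollary 4.2.** *Let \(d\ge2\) and \(0\le\delta\le\frac18\). Let \(\mu_0\) be a complex measure on \(I\) with \(\|\mu_0\|=1\), of least norm among the measures with its moments up to degree \(d\). Suppose that \(\|\mu\|\le1+\delta\), and that \(|\int f\,d(\mu-\mu_0)|\le\delta\) for every trigonometric polynomial \(f\) of degree at most \(d\) with \(|f|\le1\) on \(I\). Then*
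\[
W(|\mu|-|\mu_0|)\le C(\sqrt\delta+1/d).
\]
*If both measures are real and \(\mu_0\) takes both signs, then \(1/d\) can be replaced by \(\delta^{1/(2d)}/d\).*

**Proof.** By the Hahn–Banach theorem, there is \(\mu_1\) with the moments of \(\mu_0\) and \(\|\mu_1-\mu\|\le\delta\). Then \(1\le\|\mu_1\|\le1+2\delta\).

Regard these moments as a \(k\times2\) matrix \(K\). The design \(|\mu_0|\) is optimal. The design \(|\mu_1|/\|\mu_1\|\) has efficiency at least \(1-4\delta\) and is within \(3\delta\) of \(|\mu|\) in total variation. Apply Theorem 4.1.

In the real case with both signs, \(|c_1|<1=\rho(c)\). So \(c\notin\pm\mathcal K\), the optimal design is unique, and Theorem 3.5 applies. □

## 5 Examples and Sharpness

In this section \(\tau=\pi\), \(d\ge2\) and \(0<\varepsilon\le\frac12\).

**Example 5.1 (the first term).** Let \(c\) select the coefficient of \(\cos dt\). Then \(\rho(c)=1\), with \(p=\cos dt\). The unique optimal design \(\xi^*\) is uniform on the \(2d\) extremal points of \(p\).

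For \(0<\alpha<1\), put
\[
B(u)=u^{d-1}\frac{u-\alpha}{1-\alpha u},\qquad w(u)=\frac{1-\alpha^2}{|1-\alpha u|^2}.
\]
Let \(\xi\) be the weak* limit, as \(r\uparrow1\), of the positive measures \(w\sum_{j\in\mathbb Z}r^{|j|}B^{2j}\,dt/2\pi\). This is a weighted Clark measure (Clark 1972), supported on the \(2d\) points where \(B=\pm1\).

Integration against \(w\,dt/2\pi\) evaluates analytic functions at \(\alpha\). Hence \(\int u^lB^jw\,dt=0\) whenever \(j\ge1\) and \(l\ge-j(d-1)\). Also \(u^{-d}Bw=(1-\alpha^2)/(1-\alpha u)^2\). It follows that
\[
\xi(\mathbb T)=1,\qquad\int\cos t\,d\xi=\alpha,\qquad\int xB\,d\xi=(1-\alpha^2)c .
\]
By (3), the efficiency of \(\xi\) is at least \((1-\alpha^2)^2\). With \(\alpha^2=\varepsilon/2\) it is at least \(1-\varepsilon\). The test function \(\cos t\) gives \(W(\xi-\xi^*)\ge\sqrt{\varepsilon/2}\).

**Example 5.2 (the second term).** This adapts the familiar construction of interlacing measures with matching moments. Let \(0<\delta\le\pi/(2d)\), and take the \(2d+2\) points \(j\delta\), \(|j|\le d\), and \(\pi\).

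Let \(\nu\) have alternating signs at these points, with the mass at \(t\) proportional in modulus to \(\prod_{t'\ne t}|\sin\frac{t-t'}2|^{-1}\). This is a divided difference, so \(\nu\) annihilates \(x\). Normalize it so that its positive and negative parts have mass one and \(\nu(\{\pi\})=-\gamma<0\). Comparing the masses at \(\pi\) and \(0\) gives
\[
\gamma\le\prod_{j=1}^d\tan^2\frac{j\delta}2\le(d!)^2\Big(\frac{2\delta}\pi\Big)^{2d}\le(d\delta)^{2d}. \tag{10}
\]

Let \(S\) consist of the \(d\) points \(j\delta\) at which \(\nu\) is negative. Let \(\mu^*\) equal \(|\nu|\) on \(S\) and have mass \(-\gamma\) at \(\pi\), and put \(c=\int x\,d\mu^*\).

The set \(S\) is symmetric and lies in \((-\pi/2,\pi/2)\). Hence \(G(t)=\prod_{t'\in S}\sin^2\frac{t-t'}2\) is largest at \(\pi\). The polynomial \(p=1-2G/G(\pi)\) shows that \(\rho(c)=\|\mu^*\|=1\). Since \(|c_1|<1\), the design \(\xi^*=|\mu^*|\) is the unique optimum.

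The measure \(\mu^*+\nu\) has moments \(c\) and norm \(1+2\gamma\). Its normalized modulus \(\xi\) therefore has efficiency at least \(1-4\gamma\). It places mass \(1/(1+2\gamma)\) at distance at least \(\delta\) from the support of \(\xi^*\). Choose \(d\delta=(\varepsilon/4)^{1/(2d)}\). By (10), the efficiency is at least \(1-\varepsilon\), and
\[
W(\xi-\xi^*)\ge\frac\delta{1+2\gamma}\ge\frac{\varepsilon^{1/(2d)}}{2d}.
\]

Taking the better of the two examples proves the following.

**Theorem 5.3.** *Let \(\tau=\pi\). For every \(d\ge2\) and \(0<\varepsilon\le\frac12\), there are a vector \(c\) with a unique optimal design \(\xi^*\) and a design \(\xi\) of efficiency at least \(1-\varepsilon\) such that*
\[
W(\xi-\xi^*)\ge\tfrac14\big(\sqrt\varepsilon+\varepsilon^{1/(2d)}/d\big).
\]

The exponential factor in Theorem 3.5(ii) is also necessary. Take \(\delta=\pi/(2d)\) in Example 5.2. Then \(\gamma\le(d!/d^d)^2\), while \(|\int\cos2dt\,d(\xi-\xi^*)|\to2\) as \(d\to\infty\).

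**Example 5.4 (limits of the phenomenon).** Replace \(I\) by \(2d+2\) equidistant points of the circle. The only measures annihilating \(x\) are the multiples of \(\nu=\sum_j(-1)^j\delta_{t_j}\). Let \(\mu\) be the restriction of \(\nu\) to \(d+1\) consecutive points. Both \(\mu\) and \(\mu-\nu\) have least norm for their common moments. They give optimal designs on opposite half circles, whose distance does not tend to zero with \(d\).

Now take the tensor product model of degree \(d\) on the two-dimensional torus, and estimate the coefficient of \(\cos d(t_1+t_2)\). For every \(\beta\), the uniform design on the points
\[
\Big(\frac{j\pi}{2d}+\beta,\ \frac{j\pi}{2d}-\beta\Big),\qquad0\le j<4d,
\]
is optimal, as alternating signs show. Again there are optimal designs a fixed distance apart.

## 6 Conclusion

For trigonometric regression on the circle, the worst distance from a design of \(c\)-efficiency at least \(1-\varepsilon\ge\frac12\) to the optimal set has exact order \(\sqrt\varepsilon+\varepsilon^{1/(2d)}/d\), for \(d\ge2\). The first term comes from slow redistribution of mass around the circle. The second comes from rearrangement inside a cluster of support points. The upper bound holds on every arc and needs no constraint qualification, so it covers the singular designs that Qi (2009) encountered.

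We have not determined how the constant depends on the arc, and sharpness is proved only on the circle. For several parameters we obtain the term \(1/d\), and the finer behaviour at exponentially small \(\varepsilon\) remains open.
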